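\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}\newcommand{\bN}{\bar{\mathcal N}}
\newcommand{\E}{\mathbb E}\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ALG}{\mathrm{ALG}}\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\COIN}{\mathrm{COIN}}\newcommand{\coin}{\mathsf{coin}}
\newcommand{\DOR}{\textsf{DOR}}\newcommand{\SFS}{\textsf{SFS}}
\newcommand{\ODOG}{\textsf{O-DOG}}
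\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimistic Distributed Submodular Coordination\\
from Environment Forecasts Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a distributed online algorithm for submodular coordination whose agents need to forecast the environment, but not one another. The Optimistic Distributed Online Greedy algorithm of Sharma, Navsalkar, Xu, and Tzoumas attains the ratio $1/(1+\kappa)$ for curvature $\kappa$. Its tracking regret depends on a prediction error that includes the teammates' random choices, so it can be large in a perfectly predictable environment. Our Distributed Optimistic Rehearsal (\DOR) algorithm also acts simultaneously and communicates once per step, using longer messages and a shared random seed. It attains the ratio $1-\kappa/e$ on strongly connected networks, and an approximation bound at least as good as the earlier one on every network. When the agents' forecasts agree, its regret has the earlier order with only the error about the environment in it. When they differ, we bound the extra cost by their disagreement, with an amplification independent of the team size. We also prove that $1-\kappa/e$ is optimal even with unlimited computation: for $N$ agents with private forecasts accurate to $O(1/N)$, every larger ratio forces regret $\Omega(NT)$ over $T$ steps.
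\end{abstract}

\section{Introduction}

Target tracking, mapping, and area monitoring by a team of robots lead to the same optimization problem. At each time step $t$, every robot $i\in\cN$ picks an action from a finite set $\cV_i$, and the team wants to solve
\begin{equation}\label{eq:intro}
\max_{a_{i,t}\in\cV_i,\ i\in\cN} f_t(\{a_{i,t}\}_{i\in\cN}),
\end{equation}
where $f_t$ is non-decreasing and submodular. If $f_t$ is known and has curvature $\kappa$, Sequential Greedy secures a fraction $1/(1+\kappa)$ of the optimum~\cite{fisher,conforti}. The best ratio with polynomially many evaluations is $1-\kappa/e$~\cite{svw}.

In practice the robots must act at the same moment, before $f_t$ is known, and the optimum may move at every step. For this setting, Sharma \emph{et al.}~\cite{odog} introduced Optimistic Distributed Online Greedy (\ODOG). Their main theorem gives $N$ robots on a strongly connected network the ratio $1/(1+\kappa)$ with tracking regret $\tilde O(\sqrt{(\Delta+N)\,\cD})$. Here $\Delta$ counts the changes of the optimal actions, and $\cD$ is the total squared error of the robots' reward predictions. Three questions remain. First, can the ratio be raised to $1-\kappa/e$? Second, can $\cD$ be replaced by an error about the environment alone? If the marginal gain of an action is $0$ or $1$ according to a neighbor's fair coin, any prediction of it has mean squared error at least $1/4$, even when $f_t$ is known in advance. Third, what is possible when the robots hold slightly different forecasts and have no time to reconcile them?

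Earlier work gives partial answers. The online greedy methods of~\cite{osg,dog} use no forecasts. Neither do the consensus methods \textsf{MA-OSMA}~\cite{osma} and \textsf{MA-SPL}~\cite{spl}. The latter reaches $1-\kappa/e$ with one-hop messages, but its regret bound is linear in $T$ when the optimum moves at every step. Optimistic learning~\cite{rakhlin} has been applied to submodular maximization with a central decision maker~\cite{sisalem}. Closest in aim is prediction-aware learning in games~\cite{capitaine}, where players predict only a state of nature. That analysis assumes finitely many states, pays for each of them, and charges a full unit for every misprediction, however small. Clairvoyant multiplicative weights~\cite{cmwu} anticipates the other players through a fixed point, but computes it only for learning rates that shrink with the number of players.

We propose \emph{Distributed Optimistic Rehearsal} (\DOR, Section~\ref{sec:alg}). Before acting, each robot simulates the learners of its neighborhood on its own forecast. Our main result is Theorem~\ref{thm:net}. First, \DOR{} attains $1-\kappa/e$ on strongly connected networks, and its approximation bounds imply those of~\cite{odog} on every network. Second, with a common forecast on a fixed network, its regret is $\tilde O(\sqrt{(\Delta+N)(\cF+N)})$, where $\cF$ is the squared error in forecasting $f_t$. Third, with differing forecasts, their disagreement enters with an amplification that does not depend on $N$. For bounded action sets and optimal values of order $N$, this retains the square-root rate at every ratio below $1-\kappa/e$.

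Section~\ref{sec:lower} gives two lower bounds that hold for unlimited computation. With private forecasts, no ratio above $1-\kappa/e$ admits the square-root rate. At $1-1/e$ itself, an additional term is necessary when the action sets are large.

\section{Distributed Online Submodular Coordination with Forecasts}

We use the following notation:
\begin{itemize}
\item $N=|\cN|$. The sets $\cV_i$ are disjoint and have at most $K\ge2$ elements each. Their union is $\cV$, and $[T]=\{1,\dots,T\}$.
\item A \emph{joint action} $\cA=\{a_i\}_{i\in\cN}$ has one element of each $\cV_i$. Its restriction to a set $\cB$ of agents is $\cA_\cB$.
\item $\cS^z$ is the random subset that keeps each element of $\cS$ independently with probability $z$.
\item $f(a\,|\,\cS)=f(\cS\cup\{a\})-f(\cS)$, $f(a)=f(\{a\})$, and $b_f(a)=f(a\,|\,\cV\setminus\{a\})$.
\end{itemize}

\textbf{Communication network.} The network is directed, and it may be disconnected and time-varying. Each agent knows its current in-neighbors. As in~\cite{odog}, the \emph{neighborhood} $\cN_{i,t}$ consists of the other agents whose messages reach $i$ at step $t$, directly or by relay. Put $\bN_{i,t}=\cN_{i,t}\cup\{i\}$. Because of relaying,
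\begin{equation}\label{eq:closed}
j\in\bN_{i,t}\quad\Longrightarrow\quad\bN_{j,t}\subseteq\bN_{i,t}.
\end{equation}
The network is \emph{fully centralized} if $\bN_{i,t}=\cN$ always, and \emph{fully decentralized} if $\cN_{i,t}=\emptyset$ always.

\textbf{Forecasts.} Just before acting, agent $i$ obtains a private forecast $\hat f_{i,t}$ of $f_t$. An example is the tracking objective evaluated at the target positions that $i$ expects. The simulations in~\cite{odog} combine such a forecast with a guess of the neighbors' actions. We use no such guess.

\begin{definition}[Admissible Function and Curvature]
A function $f:2^\cV\to\mathbb R$ is \emph{admissible} if $f(\emptyset)=0$ and $0\le f(a\,|\,\cS')\le f(a\,|\,\cS)\le1$ for all $\cS\subseteq\cS'$ and all $a$. Its \emph{curvature}~\cite{conforti} is the least $\kappa\in[0,1]$ with $b_f(a)\ge(1-\kappa)f(a)$ for all $a$.
\end{definition}
Thus admissible means normalized, non-decreasing, and submodular, with marginal gains in $[0,1]$ as in~\cite{odog}.

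\begin{problem}[Coordination with Private Forecasts]\label{pr:main}
At each step $t\in[T]$, the environment chooses the network and admissible functions $f_t$ and $\{\hat f_{i,t}\}_{i\in\cN}$, possibly in response to all earlier steps. Each agent $i$ sees $\hat f_{i,t}$ and executes an action $a_{i,t}$. The agents then exchange messages once and observe $f_t$. Their goal is to maximize $\sum_t f_t(\cA_t)$, where $\cA_t=\{a_{i,t}\}_{i\in\cN}$.
\end{problem}

The order of events and the full-information feedback are those of~\cite{odog}. In particular, no agent learns a teammate's current forecast before acting. We use two resources that \ODOG{} does not need: real-valued messages and a shared random seed. The environment does not see the random bits of a step before making its choices for that step. Throughout, $\kappa$ is an upper bound on the curvature of every $f_t$. The agents need not know it.

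\section{Distributed Optimistic Rehearsal Algorithm (\DOR)}\label{sec:alg}

An optimistic learner's action depends on its predicted reward, and that reward depends on the actions of the other learners. Section~\ref{sec:sfs} gives a single-agent subroutine that breaks this circle. Section~\ref{sec:dor} builds \DOR{} from it.

\subsection{Tracking the Best Expert with Staged Predictions}\label{sec:sfs}

\begin{problem}[Staged Tracking]\label{pr:staged}
Each step $t$ has $M$ stages. At stage $h$, the learner outputs a distribution $x_{t,h}$ on its actions and \emph{then} receives a prediction $\hat r_{t,h}$. After stage $M$, it observes reward vectors $r_{t,1},\dots,r_{t,M}$ and earns $\frac1M\sum_h\ip{r_{t,h}}{x_{t,h}}$. All predictions and rewards have entries in $[0,1]$.
\end{problem}

Since $\hat r_{t,h}$ arrives after $x_{t,h}$ is fixed, it may depend on the stage-$h$ distributions of all agents. Algorithm~\ref{alg:sfs}, Staged Fixed Share (\SFS), solves Problem~\ref{pr:staged}. Its parameter $L\ge1$ limits how strongly it reacts to predictions. We call $(\{w^k\}_k,Z,D)$ its \emph{state}.

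\begin{algorithm}[t]
\caption{Staged Fixed Share (\SFS).}\label{alg:sfs}
\begin{algorithmic}[1]
\REQUIRE $T$, $K$, $L$, and the action set $\cV_i$.
\STATE $M\gets\lceil LT\rceil$, $\bar\eta\gets L/18$, $n\gets\lceil\log_2(4KT)\rceil$, and $\beta_h\gets(1+h/M)/3$ for $0\le h\le M$.
\STATE Create $J=n(2n+1)$ base learners $k$, with $(\eta_k,\sigma_k)=(\min\{\bar\eta,2^u\},2^{-v})$ for integers $|u|\le n$, $v\in[n]$.
\STATE $w^k\gets$ uniform on $\cV_i$ for all $k$; $Z\gets0\in\mathbb R^J$; $D\gets0$.
\FOR{$t=1,\dots,T$}
\STATE $\theta\gets\min\{\bar\eta,(1+D)^{-1/2}\}$; $U\gets0\in\mathbb R^{\cV_i}$; $W\gets0\in\mathbb R^J$.
\FOR{$h=1,\dots,M$}
\STATE Form the distributions $p^k_h\propto w^k\odot\exp(\eta_kU/\beta_h)$ and $q_h\propto\exp(\theta Z+\theta W/\beta_h)$.
\STATE \textbf{output} $x_{t,h}=\sum_kq_h(k)\,p^k_h$, and \textbf{receive} $\hat r_{t,h}$.
\STATE $U\gets U+\hat r_{t,h}/M$; $W(k)\gets W(k)+\ip{\hat r_{t,h}}{p^k_h}/M$ for all $k$.
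\ENDFOR
\STATE \textbf{observe} $r_{t,1},\dots,r_{t,M}$, and let $\bar r_t$ be their average.
\STATE Form the distribution $y^k\propto w^k\odot\exp(\eta_k\bar r_t)$, and set $w^k\gets(1-\sigma_k)y^k+\sigma_k/|\cV_i|$, for all $k$.
\STATE $Z(k)\gets Z(k)+\frac1M\sum_h\ip{r_{t,h}}{p^k_h}$ for all $k$; $D\gets D+\max_h\|r_{t,h}-\hat r_{t,h}\|_\infty^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Intuition behind Algorithm~\ref{alg:sfs}.} The base learners are fixed-share forecasters~\cite{herbster}, combined by a meta learner as in~\cite{matsuoka,odog}. Playing a random iterate in place of a fixed point is also a known device~\cite{expectedfp}. The added ingredient is the schedule $\beta_h$. It makes the learner overreact to the predictions, by a factor that falls from $3$ to $3/2$ during the step. This decrease produces a surplus, which lets us pay for the \emph{squared} prediction error at every learning rate (Lemma~\ref{lem:step}).

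\subsection{\DOR{} Algorithm}\label{sec:dor}

For a function $f$, a neighborhood $\cN_i$, and a joint action $\cA$, define the \emph{boosted gain} of $a\in\cV_i$ as
\begin{equation}\label{eq:rho}
\rho_i^f(a;\cA)=\int_0^1e^{z-1}\,\E\big[f(a\,|\,\cA_{\cN_i}^z)\big]\,dz+\frac{b_f(a)}{e}\ \in[0,1].
\end{equation}
For a profile $x=(x_j)_j$ of distributions, let $r_i^f(x)$ be the vector with entries $\E_{\cA\sim x}\,\rho_i^f(a;\cA)$, where the agents draw independently. It depends only on $x_j$ for $j\in\cN_i$.

This reward is not new. It is the surrogate gradient of \textsf{MA-SPL}~\cite{spl}, restricted to a neighborhood, and it builds on~\cite{filmus,boost,svw}. The term $b_f(a)$ involves the action sets of non-neighbors, though none of their choices. If $\kappa$ is known, it can be replaced by the local quantity $(1-\kappa)f(a)$, with no change in the proofs.

\begin{algorithm}[t]
\caption{Distributed Optimistic Rehearsal (\DOR) for agent $i$.}\label{alg:dor}
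\begin{algorithmic}[1]
\REQUIRE $T$, $K$, $L$, and the shared seed.
\STATE Initialize an \SFS{} learner on $\cV_i$, and set $\cN_{i,0}\gets\emptyset$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{receive} $\hat f_{i,t}$, and make a scratch copy of the learner of each $j\in\bN_{i,t-1}$.
\FOR{$h=1,\dots,M$}
\STATE Get the stage-$h$ outputs $x^{(i)}_h=(x^{(i)}_{j,h})_j$ of the copies.
\STATE Give each copy $j$ the prediction $r_j^{\hat f_{i,t}}(x^{(i)}_h)$, computed with neighborhood $\cN_{j,t-1}$.
\ENDFOR
\STATE Adopt the outputs and predictions of copy $i$ as one's own $x_{i,t,h}$ and $\hat r_{i,t,h}$, $h\in[M]$.
\STATE Read a uniform $h_t\in[M]$ from the seed. Privately \textbf{draw} $a_{i,t}\sim x_{i,t,h_t}$ and \textbf{execute} it.
\STATE \textbf{send} one's own state, predictions, and list of in-neighbors; \textbf{relay} those of others.
\STATE \textbf{observe} $f_t$. From the messages, recover $\cN_{j,t}$ and $x_{t,h}=(x_{j,t,h})_j$ for $j\in\bN_{i,t}$.
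\STATE \textbf{update} the learner of each $j\in\bN_{i,t}$ with $r_{j,t,h}=r_j^{f_t}(x_{t,h})$, computed with neighborhood $\cN_{j,t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\DOR{} is given in Algorithm~\ref{alg:dor}. At each step, the agents do the following in parallel:
\begin{itemize}
\item Each agent \emph{rehearses} the step on its own forecast, using the last observed network (lines 3--8).
\item All agents play the same random stage, each from its own rehearsal (line 9).
\item Each agent updates the learners of its whole neighborhood with the true rewards (lines 10--12). By~\eqref{eq:closed}, it has all the data that its neighbors use, so its copies of their states are exact.
\end{itemize}
An agent's message has $O(K(M+J)+N)$ entries. We state the guarantees for exact expectations in~\eqref{eq:rho}. Appendix~\ref{app:net} shows that they also hold with sampling, in time polynomial in $N,K,T,e^L$. For a common forecast, the time is polynomial in $N,K,T,L$.

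\section{Performance Guarantees of \DOR}\label{sec:bounds}

We first bound the regret of one \SFS{} learner (Theorem~\ref{thm:agent}), and then that of the team (Theorem~\ref{thm:net}). Let $\cO_t=\{o_{i,t}\}_{i\in\cN}$ be an optimal solution of~\eqref{eq:intro}.

\begin{definition}[Tracking Regret and Adversarial Effect~\cite{osg,odog}]
Let $\ALG=\E\sum_tf_t(\cA_t)$ and $\OPT=\E\sum_tf_t(\cO_t)$. The \emph{$\alpha$-tracking regret} is $\alpha\,\OPT-\ALG$. Let $\Delta$ be the number of pairs $(i,t)$ with $o_{i,t}\ne o_{i,t+1}$, and put
\[
\bar\Delta=N+\E[\Delta],\qquad\Lambda=\bar\Delta\ln(4eKNT/\bar\Delta).
\]
\end{definition}
Note that $\Lambda=\tilde O(\bar\Delta)$ and $N\le\Lambda\le NT\ln(4eK)$.

\begin{definition}[Forecast Error, Disagreement, and Network Change]\label{def:err}
Let $d_{i,t}(f,f')$ be the largest value of $|f(a\,|\,\cS)-f'(a\,|\,\cS)|$ over the pairs $(a,\cS)$, $a\in\cV_i$, that can occur in~\eqref{eq:rho} with neighborhood $\cN_{i,t}$. Put
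\[
\phi_{i,t}=d_{i,t}(\hat f_{i,t},f_t),\qquad
\gamma_{i,t}=\max_{j\in\bN_{i,t}}\ \max_{l\in\bN_{j,t}}d_{l,t}(\hat f_{i,t},\hat f_{j,t}).
\]
The \emph{forecast error} is $\cF=\E\sum_{i,t}\phi_{i,t}^2$, and the \emph{disagreement} is $\cG=\E\sum_{i,t}\gamma_{i,t}^2$. The \emph{network change} $\cC$ is the expected number of pairs $(i,t)$, $t\ge2$, such that $\cN_{j,t}\ne\cN_{j,t-1}$ for some $j\in\bN_{i,t}$.
\end{definition}
Correct forecasts give $\cF=0$ whatever the teammates do. A common forecast gives $\cG=0$, and a fixed network gives $\cC=0$. Call the forecasts \emph{$\varepsilon$-accurate} if all marginal gains of each $\hat f_{i,t}$ are within $\varepsilon$ of those of $f_t$. Then $\cF+\cG\le5NT\varepsilon^2$.

\begin{theorem}[Agent-Level Performance]\label{thm:agent}
Let $o_1,\dots,o_T$ be any action sequence with $P$ changes. Put $\lambda=(1+P)\ln\frac{4eKT}{1+P}$ and $D=\sum_t\max_h\|r_{t,h}-\hat r_{t,h}\|_\infty^2$. For all rewards and predictions, \SFS{} satisfies
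\begin{equation}\label{eq:agent}
\sum_{t=1}^T\frac1M\sum_{h=1}^M\big(r_{t,h}(o_t)-\ip{r_{t,h}}{x_{t,h}}\big)\le O\Big(\sqrt{\lambda(1+D)}+\frac\lambda L\Big).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:agent}. One more definition measures the cost of missing links.

\begin{definition}[Centralization of Information, adapted from~\cite{rag,odog}]
For a joint action $\cA$ and $\cN_i^c=\cN\setminus(\cN_i\cup\{i\})$, let
\[
\coin_i(f,\cA)=\max_{\cS\subseteq\cA_{\cN_i}}\big[f(a_i\,|\,\cS)-f(a_i\,|\,\cS\cup\cA_{\cN_i^c})\big].
\]
Put $\COIN=\E\sum_{i,t}\coin_i(f_t,\cA_t)$, with neighborhoods $\cN_{i,t}$.
\end{definition}
The quantity in~\cite{odog} is the term $\cS=\emptyset$. For general networks, that paper assumes \emph{2nd-order submodularity}, which says that such a bracket is non-increasing in $\cS$. Under that assumption the two definitions coincide.

\begin{theorem}[Network-Level Performance]\label{thm:net}
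There is an absolute constant $C_0$ such that, for every $L\ge1$ and
\begin{equation}\label{eq:R}
R=C_0\Big(\sqrt{\Lambda\,\min\{NT,\ N+\cF+e^{2L}\cG+\cC\}}+\frac\Lambda L\Big),
\end{equation}
\DOR{} has the following guarantees in Problem~\ref{pr:main}.
\begin{itemize}
\item On a \textbf{fully centralized} network,
\begin{equation}\label{eq:cent}
\ALG\ge(1-\kappa/e)\,\OPT-R.
\end{equation}
\item On every network, including a \textbf{fully decentralized} one,
\begin{equation}\label{eq:dec}
\ALG\ge(1-\kappa)\,\OPT-R.
\end{equation}
\item On every network, including those \textbf{in between},
\begin{equation}\label{eq:mid}
\ALG\ge(1-\kappa/e)\,\OPT-(1-1/e)\,\COIN-R.
\end{equation}
\end{itemize}
\end{theorem}

\begin{corollary}[Choice of $L$]\label{cor:L}
Suppose $\cC=0$, as holds in the fully centralized and fully decentralized cases.
\begin{enumerate}
\item[(i)] With a common forecast, $L=\sqrt{T\ln(4eK)}$ gives $R=O(\sqrt{\Lambda(N+\cF)})$.
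\item[(ii)] With arbitrary forecasts, $L=1$ gives $R=O(\sqrt{\Lambda(\cF+\cG)}+\Lambda)$.
\item[(iii)] With $\varepsilon$-accurate forecasts and $0<\varepsilon\le e^{-2}$, the choice $L=\frac12\ln\frac1\varepsilon$ gives $\frac R{NT}=O\big(\sqrt{\frac{\ln K}T}+\frac{\ln K}{\ln(1/\varepsilon)}\big)$, for all $N$ and $\Delta$.
\item[(iv)] Let $c,\delta\in(0,1)$ and $\OPT\ge cNT$. With arbitrary forecasts, $L=\Theta(\frac{\ln K}{c\delta})$ gives
\[
R\le\delta\,\OPT+K^{O(1/(c\delta))}\sqrt{\Lambda(N+\cF+\cG)}.
\]
\end{enumerate}
\end{corollary}
Each item follows by substituting in~\eqref{eq:R} and using $N\le\Lambda\le NT\ln(4eK)$. Items (i), (ii), and (iv) need no knowledge of $\Delta$, $\cF$, or the size of $\cG$.

\textbf{Comparison of the ratios.} Up to the regret term, \cite[Theorem~2]{odog} guarantees $\OPT/(1+\kappa)$ on fully centralized networks and $(1-\kappa)\OPT$ on fully decentralized ones. In between, it guarantees $(\OPT-\kappa\,\COIN)/(1+\kappa)$ for 2nd-order submodular functions. This last expression is exactly the convex combination of~\eqref{eq:mid} and~\eqref{eq:dec} that gives~\eqref{eq:mid} the weight $\frac{\kappa}{(1+\kappa)(1-1/e)}<1$. Hence the better of our two bounds is never smaller. For $\kappa>0$, it is strictly larger unless $\COIN=\kappa\,\OPT$.

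The better ratios alone need no change to the protocol of \ODOG. Its learner has regret $\tilde O(\sqrt{(1+P)(1+D)})$ on every sequence of rewards in $[0,1]$ with total squared prediction error $D$~\cite[Theorem~1]{odog}. Feed it the rewards $\rho_i^{f_t}(\cdot\,;\cA_t)$. Lemma~\ref{lem:ratio} and Cauchy--Schwarz then give \eqref{eq:cent}--\eqref{eq:mid} with $R=\tilde O(\sqrt{\bar\Delta(N+\cD)})$, where $\cD$ is the error in predicting these rewards. That error still includes the teammates' choices.

\textbf{Comparison of the regrets.} The rehearsal removes this dependence. In item (i), $N+\cF$ takes the place of $\cD$ at no cost in the rate. For fixed $N$ and $K$, the regret is then sublinear whenever $\cF=o(T)$, even if the optimum moves at every step. For every $L$ and all forecasts, $R$ is also within the forecast-free rate $\tilde O(\sqrt{\bar\Delta NT})$ of~\cite{osg}.

The proof of Theorem~\ref{thm:net} is in Appendix~\ref{app:net}. Its main difficulty is that agents with different forecasts rehearse different futures. A gain depends on up to $N-1$ teammates, so a direct estimate would make the rehearsals diverge at a rate that grows with $N$. Lemma~\ref{lem:lip} avoids this. It shows that the boosted gain is $1$-Lipschitz in the logarithms of the teammates' probabilities, for every team size.

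\section{Limits of Coordination with Private Forecasts}\label{sec:lower}

The next theorem applies to every algorithm for Problem~\ref{pr:main} on a fully centralized network, with unlimited computation, message length, and shared randomness.

\begin{theorem}[Lower Bounds]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] Let $\kappa\in(0,1]$ and $\alpha\in(1-\kappa/e,1]$. There are constants $K$ and $C$, depending only on $\alpha$ and $\kappa$, such that the following holds for all $N\ge C$ and all $T$. Some environment has curvature at most $\kappa$, $(C/N)$-accurate forecasts, and $\OPT\ge NT/2$, yet forces $\alpha$-tracking regret at least $\frac12(\alpha-1+\kappa/e)NT$ on every algorithm.
\item[(b)] For each $\varepsilon\in(0,1/2]$, there are $N,K\le\varepsilon^{-O(1)}$ such that, for every $T$ and every algorithm, some environment with $\varepsilon$-accurate forecasts forces $(1-1/e)$-tracking regret $\Omega(NT\varepsilon^{2/3})$.
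\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) and Corollary~\ref{cor:L}(iv) give a sharp threshold for instances with $\OPT\ge NT/2$. For every fixed $K$, each ratio below $1-\kappa/e$ is attained with regret $O(\sqrt{\Lambda(N+\cF+\cG)})$. For each ratio above it, some fixed $K$ makes this rate fail by a factor $\Omega(N)$, since in part (a) the rate is $O(T)$ once $T\ge N^2$.

In part (b), the same rate is $\tilde O(NT\varepsilon)$ for $T=\lceil\varepsilon^{-2}\rceil$. So at the exact ratio, no algorithm has regret $\tilde O(\sqrt{\Lambda(N+\cF+\cG)})$ for all private forecasts. Some further term or factor, as in~\eqref{eq:R}, is necessary.

The accuracy $1/N$ in part (a) is the right order. Let each agent $i$ sample a joint action with probability proportional to $K^{\hat f_{i,t}(\cA)/\delta}$ and play its own part. A sample based on $f_t$ has expected loss at most $\delta N$. With $\varepsilon$-accurate forecasts, each agent's distribution is within total variation $2N\varepsilon\ln K/\delta$ of that one. Shared randomness couples any two samples so that they differ with probability at most twice their total variation~\cite{holenstein}. Each deviating agent costs at most $1$, so the loss per step is at most $N(\delta+4N\varepsilon\ln K/\delta)$. For fixed $K$ and $\varepsilon=o(1/N)$, this exponential-time rule can therefore lose only $o(N)$ against the exact optimum.

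\section{Conclusion}

Forecasts of the environment suffice for optimistic distributed submodular coordination, because the agents can derive predictions of their teammates by rehearsal. \DOR{} does so at the ratio $1-\kappa/e$, and private forecasts allow no larger ratio.

\textbf{Future work.} We have not determined the exact cost of disagreement at the ratio $1-\kappa/e$: Corollary~\ref{cor:L}(iii) and Theorem~\ref{thm:lower}(b) are far apart. We also do not know whether the factor $K^{O(1/(c\delta))}$ in Corollary~\ref{cor:L}(iv) is necessary. Finally, our results are theoretical. \DOR{} computes and transmits much more than \ODOG, and a practical version would need fewer stages.

\appendices

\section{Proof of Theorem~\ref{thm:agent}}\label{app:agent}

One lemma covers both layers of \SFS.

\begin{lemma}\label{lem:step}
Let $w$ be a positive distribution and $\eta>0$. Let $r_h,\hat r_h$, $h\in[M]$, have entries in $[0,1]$ and satisfy $\|r_h-\hat r_h\|_\infty\le d$. Put $U_h=\frac1M\sum_{h'\le h}\hat r_{h'}$, $\bar r=\frac1M\sum_hr_h$, and $p_h\propto w\odot\exp(\eta U_{h-1}/\beta_h)$. Then
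\[
\frac1M\sum_h\ip{r_h}{p_h}\ge\frac1\eta\ln\ip{w}{e^{\eta\bar r}}-3\eta d^2-\frac{3\eta}{8M}.
\]
\end{lemma}
\begin{proof}
Define
\[
\Phi_\beta(U)=\frac\beta\eta\ln\ip w{e^{\eta U/\beta}}=\max_p\Big\{\ip Up-\frac\beta\eta\KL(p\|w)\Big\}.
\]
The distribution $p_h$ attains the maximum in $\Phi_{\beta_h}(U_{h-1})$. Hoeffding's lemma and $\beta_h\ge1/3$ give
\[
\Phi_{\beta_h}(U_h)\le\Phi_{\beta_h}(U_{h-1})+\frac{\ip{\hat r_h}{p_h}}M+\frac{3\eta}{8M^2}.
\]
Using $p_h$ as a candidate in $\Phi_{\beta_{h-1}}(U_{h-1})$ gives
\[
\Phi_{\beta_h}(U_{h-1})\le\Phi_{\beta_{h-1}}(U_{h-1})-\frac{\KL(p_h\|w)}{3\eta M}.
\]
Since $\Phi_{\beta_0}(0)=0$ and $\beta_M=2/3$, summing over $h$ yields
\[
\frac1M\sum_h\ip{\hat r_h}{p_h}\ge\Phi_{2/3}(U_M)+\frac1M\sum_h\frac{\KL(p_h\|w)}{3\eta}-\frac{3\eta}{8M}.
\]
Let $y$ attain the maximum in $\Phi_1(\bar r)$. Then $\Phi_{2/3}(U_M)\ge\Phi_1(\bar r)-\ip{\bar r-U_M}y+\KL(y\|w)/(3\eta)$. Therefore
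\[
\frac1M\sum_h\ip{r_h}{p_h}\ge\Phi_1(\bar r)-\frac{3\eta}{8M}+\frac1M\sum_h\Big[\ip{r_h-\hat r_h}{p_h-y}+\frac{\KL(p_h\|w)+\KL(y\|w)}{3\eta}\Big].
\]
Put $s=\|p_h-y\|_1$. By Pinsker's inequality and the triangle inequality, the two divergences sum to at least $s^2/4$. So each bracket is at least $-ds+s^2/(12\eta)\ge-3\eta d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agent}]
Write $w_t,y_t,\theta_t$ for the values used at step $t$, and $Z_t,D_t$ for the values after it. Put $d_t^2=D_t-D_{t-1}\le1$. All rates are at most $\bar\eta$, so the last term in Lemma~\ref{lem:step} is at most $1/T$. Also, $\ln(4eKT)\le\lambda\le T\ln(4eK)$.

\emph{Base layer.} Let $\eta^*=\sqrt{\lambda/(1+D)}\in[2^{-n},2^n]$. Choose a base learner $k$ with $\sigma_k\in[\frac{1+P}{4T},\frac{1+P}{2T}]$ and $\eta_k=\min\{\bar\eta,2^u\}$, where $2^u\in[\eta^*,2\eta^*]$. For this learner,
\[
\ln\ip{w_t}{e^{\eta_k\bar r_t}}=\eta_k\bar r_t(o_t)+\ln\frac{w_t(o_t)}{y_t(o_t)}.
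\]
The ratio $w_{t+1}(o_{t+1})/y_t(o_t)$ is at least $1-\sigma_k\ge e^{-2\sigma_k}$ if $o_{t+1}=o_t$, and at least $\sigma_k/K$ otherwise. Hence the last terms sum to at least $-(1+P)\ln(K/\sigma_k)-2\sigma_kT\ge-\lambda$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:base}
\sum_t\bar r_t(o_t)-Z_T(k)\le\frac\lambda{\eta_k}+3\eta_kD+1\le\frac\lambda{\bar\eta}+7\sqrt{\lambda(1+D)}+1.
\end{equation}

\emph{Meta layer.} Apply Lemma~\ref{lem:step} with rate $\theta_t$ and prior proportional to $\exp(\theta_tZ_{t-1})$. Take the rewards $(\ip{r_{t,h}}{p_h^{k'}})_{k'}$ and the predictions $(\ip{\hat r_{t,h}}{p_h^{k'}})_{k'}$, which differ by at most $d_t$. With $\Psi_\theta(Z)=\frac1\theta\ln\big(\frac1J\sum_{k'}e^{\theta Z(k')}\big)$, we get
\[
\frac1M\sum_h\ip{r_{t,h}}{x_{t,h}}\ge\Psi_{\theta_t}(Z_t)-\Psi_{\theta_t}(Z_{t-1})-3\theta_td_t^2-\frac1T.
\]
By the power-mean inequality, $\Psi_\theta$ is non-decreasing in $\theta$. Since $\theta_t$ is non-increasing, the $\Psi$ terms sum to at least $\Psi_{\theta_T}(Z_T)\ge Z_T(k)-(\ln J)/\theta_T$. Since $1+D_{t-1}\ge D_t$, we have $\sum_t\theta_td_t^2\le2\sqrt D$. Thus
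\begin{equation}\label{eq:meta}
Z_T(k)-\sum_t\frac1M\sum_h\ip{r_{t,h}}{x_{t,h}}\le\frac{\ln J}{\bar\eta}+(6+\ln J)\sqrt{1+D}+1.
\end{equation}
Add \eqref{eq:base} and \eqref{eq:meta}, and use $(\ln J)^2=O(\ln(4eKT))=O(\lambda)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

For full neighborhoods, the first inequality below is the known boosting inequality; compare~\cite[Theorem~3]{spl}.

\begin{lemma}\label{lem:ratio}
Let $f$ be admissible with curvature at most $\kappa$. For any neighborhoods and joint actions $\cA,\cO$, put $\Gamma=\sum_i[\rho_i^f(o_i;\cA)-\rho_i^f(a_i;\cA)]$ and $\tau=\frac{1-\kappa}{1-\kappa/e}\in[0,1]$. Then
\begin{align*}
f(\cA)&\ge(1-\kappa/e)f(\cO)-(1-1/e)\textstyle\sum_i\coin_i(f,\cA)-\Gamma,\\
f(\cA)&\ge(1-\kappa)f(\cO)-\tau\Gamma.
\end{align*}
\end{lemma}
\begin{proof}
Let $b(\cS)=\sum_{a\in\cS}b_f(a)$. The function $g=f-b$ is admissible. Put $\varphi(z)=\E g(\cA^z)$ and $I=\int_0^1e^{z-1}\varphi(z)\,dz\in[0,g(\cA)]$. Write $\rho_i(a)=\rho_i^f(a;\cA)$. The boosted gain for the full neighborhood is
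\[
\rho_i^*(a)=\int_0^1e^{z-1}\,\E g(a\,|\,\cA^z\setminus\{a_i\})\,dz+b_f(a).
\]
Submodularity gives $\rho_i\ge\rho_i^*$ and $\rho_i(a_i)\le\rho_i^*(a_i)+(1-1/e)\coin_i(f,\cA)$.

We have $\sum_i\E g(a_i\,|\,\cA^z\setminus\{a_i\})=\varphi'(z)$. Integration by parts gives $\sum_i\rho_i^*(a_i)=f(\cA)-I$. Next,
\[
\sum_ig(o_i\,|\,\cA^z\setminus\{a_i\})\ge\sum_ig(o_i\,|\,\cA^z)\ge g(\cO)-g(\cA^z).
\]
Together with $b(\cO)\ge(1-\kappa)f(\cO)$, this gives
\begin{equation}\label{eq:optside}
\sum_i\rho_i(o_i)\ge(1-1/e)g(\cO)+b(\cO)-I\ge(1-\kappa/e)f(\cO)-I.
\end{equation}
The first claim follows by subtraction. For the second, $\rho_i(a_i)\le(1-1/e)f(a_i)+b_f(a_i)/e$ and $(1-\kappa)f(a_i)\le b_f(a_i)$ imply $\tau\rho_i(a_i)\le b_f(a_i)$. By~\eqref{eq:optside}, $\tau\Gamma\ge(1-\kappa)f(\cO)-g(\cA)-b(\cA)$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let $f$ be admissible, and let $x,x'$ be positive profiles with $\|\ln x_j-\ln x_j'\|_\infty\le\zeta$ for all $j\in\cN_i$. Then $\|r_i^f(x)-r_i^f(x')\|_\infty\le\zeta$.
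\end{lemma}
\begin{proof}
Fix $a\in\cV_i$. Put $s=e^{-\zeta}$ and $\psi_x(z)=\E_{\cA\sim x}f(a\,|\,\cA^z_{\cN_i})$. The function $\psi_x$ is non-increasing, with values in $[0,1]$. Since $zx_j'\ge szx_j$ entrywise, the random set for $(x',z)$ can be coupled, agent by agent, to contain the random set for $(x,sz)$. So $\psi_{x'}(z)\le\psi_x(sz)$ by submodularity. Hence entry $a$ of $r_i^f(x')-r_i^f(x)$ is at most
\[
\int_0^1[\psi_x(sz)-\psi_x(z)]\,dz=\frac1s\int_0^s\psi_x-\int_0^1\psi_x\le\Big(\frac1s-1\Big)\int_0^s\psi_x\le1-s\le\zeta.
\]
Now exchange $x$ and $x'$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\cB$ be a set of agents that contains the neighborhood of each of its members. Rehearse the learners of $\cB$ twice from the same states, with admissible forecasts $\hat f$ and $\hat f'$. Suppose the marginal gains used in~\eqref{eq:rho} by agents of $\cB$ differ by at most $\gamma$ between the two forecasts. Then the outputs satisfy $\|\ln x_{l,h}-\ln x'_{l,h}\|_\infty\le e^L\gamma$ for all $l\in\cB$ and $h\in[M]$.
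\end{lemma}
\begin{proof}
Let $u_h$ and $v_h$ be the maxima over $\cB$ of $\|U-U'\|_\infty$ and $\|W-W'\|_\infty$ after stage $h$. Put $\zeta_h=6\bar\eta(u_h+v_h)$, so $\zeta_0=0$. Normalization at most doubles a perturbation of the exponents, and $1/\beta_h\le3$. Hence at stage $h$, the vectors $\ln p_h^k$ differ by at most $6\bar\eta u_{h-1}$, and the vectors $\ln q_h$ by at most $6\bar\eta v_{h-1}$. So the logarithms of the outputs differ by at most $\zeta_{h-1}$.

By Lemma~\ref{lem:lip}, the stage-$h$ predictions differ by at most $\gamma+\zeta_{h-1}$. The two versions of $p_h^k$ are within total variation $1-e^{-\zeta_{h-1}}\le\zeta_{h-1}$. So the two versions of $\ip{\hat r_h}{p_h^k}$ differ by at most $\gamma+2\zeta_{h-1}$. Therefore
\[
\zeta_h\le\zeta_{h-1}+\frac{6\bar\eta}M(2\gamma+3\zeta_{h-1})\le\zeta_{h-1}+\frac LM(\gamma+\zeta_{h-1}).
\]
By induction, $\gamma+\zeta_h\le(1+L/M)^h\gamma\le e^L\gamma$.
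\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
\emph{Prediction error.} Take a pair $(i,t)$ with $t\ge2$ that is not counted in $\cC$, and let $j\in\cN_{i,t}$. By~\eqref{eq:closed}, agents $i$ and $j$ both rehearse the set $\bN_{j,t}$ from the true states and with the true neighborhoods. Lemma~\ref{lem:stable} gives $\|\ln x^{(i)}_{j,h}-\ln x_{j,t,h}\|_\infty\le e^L\gamma_{i,t}$. By Lemma~\ref{lem:lip},
\begin{align}
\|r_{i,t,h}-\hat r_{i,t,h}\|_\infty
&\le\|r_i^{f_t}(x_{t,h})-r_i^{f_t}(x_h^{(i)})\|_\infty+\|r_i^{f_t}(x_h^{(i)})-r_i^{\hat f_{i,t}}(x_h^{(i)})\|_\infty\notag\\
&\le e^L\gamma_{i,t}+\phi_{i,t}.\label{eq:hint}
\end{align}
For every pair, the error is also at most $1$. So the quantities $D_i$ of Theorem~\ref{thm:agent} satisfy
\[
\E\sum_i(1+D_i)\le2\min\{NT,\ N+\cF+e^{2L}\cG+\cC\}.
\]

\emph{Sum of regrets.} Apply Theorem~\ref{thm:agent} to agent $i$ with the sequence $(o_{i,t})_t$. Denote its parameter by $\lambda_i$ and the left side of~\eqref{eq:agent} by $\mathrm{Reg}_i$. Concavity of $y\mapsto y\ln(4eKT/y)$ gives $\E\sum_i\lambda_i\le\Lambda$. Cauchy--Schwarz, over agents and outcomes, gives $\E\sum_i\mathrm{Reg}_i\le R$.

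\emph{Utility.} Apply Lemma~\ref{lem:ratio} to $f_t$ and $\cO_t$, and average it over a uniform $h$ and $\cA\sim x_{t,h}$. The function $\rho_i^{f_t}(\cdot\,;\cA)$ does not depend on agent $i$'s own draw. So the averages of $\Gamma$ sum over $t$ to $\sum_i\mathrm{Reg}_i$. The law we averaged over is the law of $\cA_t$, given the past and the environment's choices at step $t$. Taking expectations proves \eqref{eq:dec} and~\eqref{eq:mid}. On a fully centralized network $\COIN=0$, which gives~\eqref{eq:cent}.
\end{proof}

\textbf{Sampling.} Entry $a$ of $r_j^f(x)$ is the mean of $(1-1/e)f(a\,|\,\cA^z_{\cN_j})+b_f(a)/e\in[0,1]$, where $\cA\sim x$ and $z$ has density proportional to $e^z$. Replace it by an average of $\lceil\xi^{-2}\ln(4N^2KMT^2)\rceil$ samples. Use a fresh block of the shared seed for each triple $(t,h,j)$, with one block for rehearsals and one for updates. Equal inputs then give equal estimates, so copies of states remain exact.

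By Hoeffding's inequality, with probability at least $1-1/T$ all of the at most $2N^2KMT$ estimates are within $\xi$. On that event, the proof of Lemma~\ref{lem:stable} holds with $\gamma+2\xi$ in place of $\gamma$. The right side of~\eqref{eq:hint} grows by at most $2\xi(1+e^L)$, and replacing estimated rewards by exact ones changes $\sum_i\mathrm{Reg}_i$ by at most $2\xi NT$. The complementary event contributes at most $N$ in expectation. So $\xi=e^{-L}/T$ changes only $C_0$. For a common forecast the rehearsals coincide exactly, and $\xi=1/T$ suffices.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We build a function that equals $1-e^{-|\cS|/n}$ on partial joint actions, except near certain hidden solutions. This profile comes from~\cite{feige,msv}, and planting exponentially many solutions follows the multi-peak functions of~\cite{dv}. We add a correction that lets one set be near several overlapping peaks, and random peak heights on which the agents cannot agree. Auxiliary notation is local to this appendix.

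\begin{lemma}\label{lem:gadget}
For $\delta\in(0,1/20]$, there are $K,C\le\delta^{-O(1)}$ with the following property. For $n\ge C$ agents with $K$ actions each, there are random functions $g,\hat g_1,\dots,\hat g_n$ with values in $[0,1]$ such that $ng$ and all $n\hat g_i$ are admissible, and:
\begin{enumerate}
\item[(i)] The values of $g$ and $\hat g_i$ differ by at most $C/n$, and their marginal gains by at most $C/n^2$.
\item[(ii)] $\E\max_\cO g(\cO)\ge1-5\delta$, where $\cO$ ranges over joint actions.
\item[(iii)] Let each agent $i$ pick an action or abstain, as a function of $\hat g_i$ and of shared randomness independent of $(g,\hat g_1,\dots,\hat g_n)$. Then the chosen set $\cA$ satisfies $g(\cA)=1-e^{-|\cA|/n}$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $B=\lceil\ln(1/\delta)\rceil$, $Q=\lceil4(B+2)/\delta\rceil$, $\mu=c_0\delta^5/Q^2$, and $K=\lceil2/\mu\rceil$, where $c_0\in(0,1]$ is a small absolute constant. Below, ``large $n$'' means $n\ge\delta^{-O(1)}$.

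\emph{Step 1: a code.} By Hoeffding's inequality, a fixed joint action shares more than $\mu n$ elements with at most a fraction $e^{-\mu^2n/2}$ of all joint actions. So we can greedily choose $m=\lceil e^{\mu^2n/2}\rceil$ joint actions, called \emph{words}, with pairwise intersections of size at most $\mu n$.

Identify a set $\cS$ with the point $\mathbf 1_\cS/n$ of $[0,1/n]^\cV$. For a point $s$ of this cube and distinct words $O,O'$, put
\[
z=\sum_as_a,\qquad y_O=\sum_{a\in O}s_a\le1,\qquad y_{OO'}=\sum_{a\in O\cap O'}s_a\le\mu.
\]
We will use the following fact repeatedly:
\begin{equation}\label{eq:list}
\text{if }z\le B+1,\text{ then fewer than $Q$ words have }y_O>\delta/4.
\end{equation}
Indeed, $Q$ such words would give $z\ge Q\delta/4-\binom Q2\mu>B+1$ by Bonferroni's inequality.

\emph{Step 2: overlapping peaks.} Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ up to $\delta$ and to $1$ from $2\delta$ on, with $|\chi'|=O(\delta^{-1})$ and $|\chi''|=O(\delta^{-2})$. For $y\in[0,1]$, put
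\[
v(y)=\int_0^y\chi(r-\delta)\,dr,\qquad u(y)=\int_0^y\frac{dr}{1-(1-\delta)v(r)}-y.
\]
Then $u=0$ on $[0,2\delta]$, $1\le1+u'\le1/\delta$, and $0\le u''\le(1-\delta)(1+u')^2\le\delta^{-2}$. Since $r-3\delta\le v(r)\le1$, the denominator is at most $1-r+4\delta$. Hence $1+u(1)\ge\ln\frac1{4\delta}$. For a set $\cP$ of words, define
\[
U=z+\sum_{O\in\cP}u(y_O)-\delta^{-2}\sum_{\{O,O'\}\subseteq\cP}\chi(y_O)\chi(y_{O'})\,y_{OO'}^2,
\]
where the last sum is over pairs of distinct words.

Consider a point with $z\le B+1$. By~\eqref{eq:list}, at most $Q^2$ pairs contribute near it. In the last term and its first two derivatives, every summand retains a factor $y_{OO'}\le\mu$, unless both derivatives fall on $y_{OO'}^2$. So for some $\nu=O(\mu Q^2\delta^{-4})$ and all elements $a,a'$,
\begin{gather*}
U\ge z-\nu,\qquad\partial_aU\ge1+\sum_{O\ni a}u'(y_O)-\nu,\\
\partial_a\partial_{a'}U\le\sum_{O\ni a,a'}u''(y_O)-2\delta^{-2}\sum_{\{O,O'\}:\ a,a'\in O\cap O'}\chi(y_O)\chi(y_{O'})+\nu,
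\end{gather*}
with sums over words in $\cP$. Choose $c_0$ so that $\nu\le\delta/3$.

Let $k$ count the words $O\in\cP$ that contain $a,a'$ and have $y_O\ge2\delta$. Only these contribute to the sum of $u''$, and they have $\chi(y_O)=1$. If $k\ne1$, then
\[
\partial_a\partial_{a'}U\le\delta^{-2}\big(k-k(k-1)\big)+\nu\le\nu\le(1-\nu)^2\le\partial_aU\,\partial_{a'}U.
\]
If $k=1$, put $\omega=1+u'(y_O)\ge1$ for that word. Then
\[
\partial_a\partial_{a'}U\le(1-\delta)\omega^2+\nu\le(\omega-\nu)^2\le\partial_aU\,\partial_{a'}U.
\]
Thus $1-e^{-U}$ has non-negative first derivatives and non-positive second derivatives where $z\le B+1$. Define
\[
g_\cP(\cS)=\begin{cases}\min\{1-e^{-U(\cS)},\,1-4\delta\},&|\cS|\le(B+1)n,\\ 1-4\delta,&|\cS|\ge Bn.\end{cases}
\]
The two cases agree where they overlap, because $U\ge B-\nu\ge\ln\frac1{4\delta}$ there. Monotonicity and submodularity need only be checked on the four sets between $\cS$ and $\cS\cup\{a,a'\}$. These four sets lie within one case, and truncation preserves both properties. For large $n$, singletons have $U=1/n$. So $ng_\cP$ is admissible. Moreover, each $O\in\cP$ has $U(O)=1+u(1)$, and hence $g_\cP(O)=1-4\delta$.

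\emph{Step 3: random heights.} Put $p=\delta^2/(16Q)$ and $H=\lfloor\mu^2n/(8\ln(1/p))\rfloor$. Give the words independent heights $\ell_O\in\{0,\dots,H\}$ with $\Pr(\ell_O=h)\propto p^{2h}$. Agent $i$ sees $\hat\ell^i_O$, which equals $\ell_O+1$ with probability $p$ and $\ell_O$ otherwise, independently over $i$ and $O$. Let
\[
g=\frac1H\sum_{h=1}^Hg_{\{O:\ \ell_O\ge h\}},
\]
and define $\hat g_i$ in the same way from $\hat\ell^i$.

By~\eqref{eq:list}, a given value or marginal gain of $g_\cP$ depends on the membership in $\cP$ of fewer than $Q$ words. Each word changes membership for at most one $h$. So the values of $g$ and $\hat g_i$ differ by at most $Q/H$, and their marginal gains by at most $Q/(Hn)$. This proves (i). Each word has height $H$ with probability at least $p^{2H}/2\ge e^{-\mu^2n/4}/2$. For large $n$, some word has height $H$ with probability at least $1-\delta$, and its value is $1-4\delta$. This proves (ii).

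\emph{Step 4: the agents cannot agree.} Fix the shared randomness, and allow agent $i$'s choice to be any function of $\hat\ell^i$. Given $\ell$, the choices are independent. Put $\bar y_O=\E[y_O(\cA)\,|\,\ell]$. By Hoeffding's inequality and a union bound, for large $n$,
\begin{equation}\label{eq:conc}
\Pr\big(y_O(\cA)>\bar y_O+\delta/2\text{ for some }O\big)\le me^{-\delta^2n/2}\le\delta/2.
\end{equation}
Call $\ell$ \emph{bad} if some word has $\ell_O\ge1$ and $\bar y_O>\delta/2$. Let $\cA'$ be the set chosen if all agents are shown one and the same noisy copy $\hat\ell$. By linearity, $\E[y_O(\cA')\,|\,\ell]=\bar y_O$. Let $Y$ be the event that some word has $y_O(\cA')>\delta/4$ and $\hat\ell_O=\ell_O\ge1$.

If $\ell$ is bad, its witness has $y_O(\cA')>\delta/4$ with probability at least $\delta/4$, because $y_O\le1$. So $\Pr(Y\,|\,\ell)\ge\delta/4-p\ge\delta/8$. Now condition on $\hat\ell$ instead. This fixes $\cA'$, and by~\eqref{eq:list} fewer than $Q$ words are candidates for $Y$. For $h\ge1$, Bayes' rule gives
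\[
\Pr(\ell_O=h\,|\,\hat\ell_O=h)\le\frac{p^{2h}}{p^{2h-2}\cdot p}=p.
\]
The pairs $(\ell_O,\hat\ell_O)$ are independent across words, so $\Pr(Y)\le Qp$. Therefore $\Pr(\ell\text{ is bad})\le8Qp/\delta=\delta/2$.

With~\eqref{eq:conc}, it follows that with probability at least $1-\delta$, every word of positive height has $y_O(\cA)\le\delta$. In that case $U(\cA)=|\cA|/n\le1$ in every summand of $g$, and the truncation is inactive. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Apply Lemma~\ref{lem:gadget} with $n=N$ and $\delta=(\alpha-1+\kappa/e)/12$, independently at each step. Set
\[
f_t(\cS)=(1-\kappa)|\cS|+\kappa Ng(\cS),\qquad\hat f_{i,t}(\cS)=(1-\kappa)|\cS|+\kappa N\hat g_i(\cS).
\]
The marginal gain of a new element lies in $[1-\kappa,1]$. So these functions are admissible, with curvature at most $\kappa$. By (i), the forecasts are $(C/N)$-accurate. By (ii), $\E f_t(\cO_t)\ge(1-5\delta)N$. The past is independent of the current functions, so (iii) gives $\E f_t(\cA_t)\le(1-\kappa/e+\delta)N$. The regret per step is thus at least $(12\delta-6\delta)N=6\delta N$.
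\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We use a chain of scenarios in which neighboring scenarios look the same to half of the agents, in the spirit of~\cite{rubinstein}. Put $m=\lceil\varepsilon^{-1/3}\rceil$, $\bar b=(40m)^{-2}$, and $\delta=\bar b/1000$. Take $C$ from Lemma~\ref{lem:gadget}, and let $n=\lceil2C/\varepsilon\rceil$.

There are two groups of $n$ agents and two sites. An action consists of a site and one of the lemma's actions. At each step, draw an independent copy $g_{k,s}$ of the lemma's function, with its forecasts, on the actions of group $k$ at site $s$. For a bias $b\in[-\bar b,\bar b]$, call an action of group $k$ \emph{favored} if $b\ge0$ and it uses site $k$, or if $b<0$ and it uses the other site. Let
\[
f^b(\cS)=\frac n2\sum_{s=1}^2\Big[1-\big(1-g_{1,s}(\cS)\big)\big(1-g_{2,s}(\cS)\big)\Big]+\frac{|b|}2\,\#\{\text{favored actions in }\cS\}.
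\]
Apart from the last term, the marginal gain of an action of group $k$ at site $s$ is $\frac n2g_{k,s}(a\,|\,\cS)(1-g_{3-k,s}(\cS))$. So $f^b$ is admissible.

In \emph{scenario} $(b_1,b_2)$, the objective is $f^{b_1}$. The $i$-th agent of group $k$ receives the same formula with bias $b_k$ and with the $i$-th forecasts of the four functions. Consider the chain of scenarios from $(-\bar b,-\bar b)$ to $(\bar b,\bar b)$ that alternately raises $b_1$ and $b_2$ by $\bar b/m$. It has $4m$ moves. By (i), all forecasts along it have accuracy $C/n+\bar b/(2m)\le\varepsilon$.

Fix a step and the scenarios of all earlier steps. Let $\pi_k$ be the expected fraction of group $k$ that chooses site $k$. It depends on the current scenario only through $b_k$. The expected numbers of agents at the two sites are $n(1\pm(\pi_1-\pi_2))$. Let $nX$ be the expected number of favored actions played. Then $X=\pi_1+\pi_2$ if $b_1\ge0$, and $X=2-\pi_1-\pi_2$ otherwise.

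Measure utility in units of $n/2$. By (ii), sending each group to its favored site shows that the expected optimum is at least $2-10\delta+2|b_1|$. By (iii), with probability at least $1-4\delta$, each site contributes $1-e^{-z}$, where $nz$ is its number of agents. By Jensen's inequality, the algorithm's expected utility is at most
\[
2-\tfrac2e\cosh(\pi_1-\pi_2)+|b_1|X+8\delta.
\]
So the $(1-1/e)$-regret of the step is at least
\begin{equation}\label{eq:chain}
\tfrac1e(\pi_1-\pi_2)^2+|b_1|\big(2-\tfrac2e-X\big)-18\delta.
\end{equation}

Suppose that~\eqref{eq:chain} is at most $\bar b/50$ in every scenario. At both ends of the chain, this forces $X\ge2-2/e-0.038>1.2$. Hence $\pi_1+\pi_2$ rises by more than $0.4$ along the chain. On the other hand, $X\le2$ gives $(\pi_1-\pi_2)^2\le(2+0.038e)\bar b$, so $|\pi_1-\pi_2|\le1.5\sqrt{\bar b}$ in every scenario. Each move changes only one of $\pi_1,\pi_2$, and therefore changes their sum by at most $3\sqrt{\bar b}$. The total rise is at most $12m\sqrt{\bar b}=0.3$, a contradiction.

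Thus some scenario has regret at least $\frac n2\cdot\frac{\bar b}{50}=\Omega(N\varepsilon^{2/3})$. Choosing such a scenario for $t=1,\dots,T$ in turn completes the proof.
\end{proof}

\end{document}
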